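# Parallel Constrained Path Search with Monotone Submodular Maximization: A Polylogarithmic Approximation in Θ(log n / log log n) Rounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Constrained path search with submodular maximization (CPS-SM), or submodular orienteering, asks for a source-to-target path, possibly with repeated nodes, that has the best submodular score under a budget limit. The algorithms with the best known guarantees build the path piece by piece. We show that this is unnecessary when the score is monotone and given by a value oracle. For every fixed $\delta>0$, we give a randomized algorithm with expected approximation ratio $O(\log^{1+\delta}n)$ on directed graphs with $n$ nodes. It never exceeds the budget, has polynomial work and polylogarithmic depth, and queries the function in only $O(\log n/\log\log n)$ rounds. By a lower bound of Balkanski and Singer, this number of rounds is optimal up to a constant factor for any polylogarithmic ratio with polynomially many queries. More generally, the best ratio attainable with polynomially many queries in $r$ rounds is $n^{\Theta(1/r)}$, up to polylogarithmic factors.**

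## I. Introduction

The value of a route often has diminishing returns. A second museum adds less to a trip than the first, and a customer who has been reached once is not counted again. Chen et al. [1] study such queries under the name CPS-SM. Their label-pruning algorithms have ratio about $\alpha^c$ for paths with $c$ nodes, where $\alpha>1$, and may generate exponentially many labels. They leave the design of parallel algorithms as future work.

The sequential problem is now well understood. Belgi and Nutov [5] obtain ratio $O(\log c)$ in polynomial time, and ratio $\log^{1-\varepsilon}n$ is impossible unless NP has quasi-polynomial Las Vegas algorithms [2]. However, the algorithms in [1]–[5] all value the next piece of a path against a prefix that has already been chosen. The search in [5], for instance, passes through $\Theta(c)$ dependent layers, and $c$ can be as large as $n$.

Under cardinality, matroid and packing constraints, this kind of dependence can be removed by evaluating random sets [6]–[11]. Sampling nodes independently is misleading for paths, as an example from [3] shows.

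**Example 1.** *A network consists of $k$ disjoint corridors from the source to the target. Each corridor has $k$ points of interest, all of one type, and different corridors have different types. A uniformly random path contains each point with probability $1/k$. Sampling the points independently with this probability covers $\Omega(k)$ types in expectation, but every path covers only one.*

We determine how many rounds of function evaluations CPS-SM requires. Our algorithm PLR (Parallel Label Reweighting) has three components. The first is a random *label tree* of polynomial size. It is built without evaluating the function, and it represents a constant fraction of an optimal path. The second is a *label test*, which measures the usefulness of all leaf labels in a single round. The third is a *reweighting* procedure that moves probability toward the labels that pass their tests.

**Contributions.** For monotone submodular functions given by a value oracle, and for every fixed $\delta>0$, we prove the following.

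i) PLR has ratio $O(\log^{1+\delta}n)$ with $O(\log n/\log\log n)$ rounds, or ratio $O(\log^{1+\delta}c)$ with $O(\log n)$ rounds. Its work is polynomial and its depth is polylogarithmic. We know of no earlier algorithm for CPS-SM that combines polynomial work and polylogarithmically many rounds with even a subpolynomial ratio.

ii) With polynomially many queries in $r$ rounds, the best possible ratio is $n^{\Theta(1/r)}$ up to polylogarithmic factors. The upper bound is new, and the lower bound comes from [6].

iii) Group Steiner tree and directed group tours with $g$ groups have randomized $O(\log^{2+\delta}g)$-approximations with polynomial work and polylogarithmic depth.

These results are theoretical. The polynomial has a large degree, and we report no experiments.

## II. Related Work

Chekuri and Pál [2] gave a logarithmic approximation for CPS-SM in quasi-polynomial time. In polynomial time, Rohwedder and Zenklusen [3] obtained ratio $O(n^\varepsilon)$, Rohwedder [4] obtained $2^{O(\sqrt{\log n\log\log n})}$, and Belgi and Nutov [5] obtained $O(\log c)$.

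Balkanski and Singer [6] introduced the study of query rounds in submodular maximization. Near-optimal ratios in polylogarithmically many rounds are known for cardinality constraints [7], [8] and for matroid and packing constraints [9]–[11]. These results do not cover paths.

Several of our tools have earlier sources. Lemma 1 is a variant of the excess argument in [4], [5], and dividing a node's value into equal credits also appears in [5]. Taking the earliest element in a random order is Cohen's technique [12], which [4] uses for a different decomposition. Random shifts and telescoping logarithmic volumes are familiar from [13] and [14].

The closest precedent for our label test is [3, Lemma 5]. It derives a linear bound on the function from conditionally sampled prefixes in a multiway recursion, following the accounting of [2]. It is used inside a cutting-plane method, on a formulation that has quasi-polynomial size when the ratio is polylogarithmic. Our test gives rewards in $\{0,1\}$, which is what permits very few rounds. Finally, our reweighting uses the entropy potential of Component Hedge [15] and an iteration of Blahut–Arimoto type [16], [17].

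## III. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $n\ge2$ nodes and a nonnegative integer budget value on each edge. As in [1], a path may repeat nodes. Let $f$ be a monotone submodular function on $\mathcal V$ with $f(\emptyset)=0$, and write $f(A\mid C)=f(A\cup C)-f(C)$. All input numbers and function values are rationals with $n^{O(1)}$ bits. We write $\log$ for the binary logarithm.

**Definition 1. CPS-SM.** *The budget score $BS(P)$ of a path $P$ is the sum of its edge values, and its objective score $OS(P)$ is the value of $f$ on its nodes. Given a query $\langle v_s,v_t,\Delta\rangle$, a path from $v_s$ to $v_t$ is feasible if $BS(P)\le\Delta$. The task is to find a feasible path with the largest objective score, denoted by $\mathrm{OPT}$.*

We assume that a feasible path exists and that $\mathrm{OPT}>0$. Let $c\ge2$ be the least integer such that some feasible path contains a set of at most $c$ nodes with value $\mathrm{OPT}$. Thus $c\le n$. An algorithm has *ratio* $\rho$ if it always returns a feasible path and its expected score is at least $\mathrm{OPT}/\rho$.

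**Definition 2. Rounds.** *An algorithm uses $r$ rounds if its queries to $f$ form $r$ batches, each determined by the input, the random choices and the answers to earlier batches.*

*Work* and *depth* refer to a randomized PRAM on which a query takes one step.

The following bound is essentially due to Balkanski and Singer [6]. We include a short version of their argument.

**Theorem 1.** *An algorithm for CPS-SM that makes polynomially many queries in $r\ge1$ rounds has ratio $\Omega\big(n^{1/(2r+3)}/(r\log n)\big)$, even on stars.*

**Proof.** Let $k=\lfloor(n-1)^{1/(2r+3)}\rfloor$ and $\lambda=\lceil\log n\rceil$. We may assume $k\ge2$. Take a star with center $v_s=v_t$, unit edges in both directions, and $\Delta=2k$. A feasible path can visit any $k$ leaves, and no more.

Fix a set $Y_0$ of $k^{2r+3}$ leaves. For $1\le i\le r+1$, let $Y_i$ be a uniformly random subset of $Y_{i-1}$ of size $|Y_{i-1}|/k^2$. Define
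$$g_i(A)=|A\cap Y_i|+\sum_{l=0}^{i-1}\min\{\lambda,|A\cap (Y_l\setminus Y_{l+1})|\},$$
$$f_i(A)=1-\Big(1-\min\Big\{1,\frac{|A\cap Y_0|}{k^2}\Big\}\Big)\Big(1-\min\Big\{1,\frac{g_i(A)}{k}\Big\}\Big).$$
The two factors are nonnegative, nonincreasing and supermodular, so their product is too. Hence $f=f_{r+1}$ is monotone and submodular, and $\mathrm{OPT}=f(Y_{r+1})=1$.

We have $f(A)=f_i(A)$ unless $|A\cap Y_0|<k^2$ and $|A\cap Y_i|>\lambda$. If $A$ is determined by $Y_0,\dots,Y_{i-1}$, this exception has probability at most $\binom{k^2}{\lambda}k^{-2\lambda}\le1/\lambda!$.

Fix the algorithm's random choices, and answer round $i$ with $f_i$. The queries of round $i$ then depend only on $Y_0,\dots,Y_{i-1}$, and the output depends only on $Y_0,\dots,Y_r$. Since $\lambda!$ is superpolynomial, with probability $1-o(1/n)$ all answers agree with $f$ and the output contains at most $\lambda$ nodes of $Y_{r+1}$. Its score is then at most $1/k+(r+2)\lambda/k$. ■

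## IV. The Label Tree

### A. From Paths to Chains

We first replace the budget by a partial order. Each element of the order represents a node. We evaluate $f$ on a set of elements through the nodes they represent, which preserves monotonicity and submodularity.

**Lemma 1.** *Without querying $f$, one can construct, with polynomial work and polylogarithmic depth, a partially ordered set $X$ with a least element $\bot$, a greatest element $\top$ and $N\le2n^3+2$ elements, such that:*

*(a) the nodes of every chain lie on one feasible path;*

*(b) some chain with at most $c$ elements has value at least $\mathrm{OPT}/4$.*

**Proof.** Let $d$ denote shortest distance, computed by repeated min-plus squaring. Define the slack $\mathrm{sl}(v)=\Delta-d(v_s,v)-d(v,v_t)$, and consider only nodes with nonnegative slack. Put
$$e^+(u,v)=d(v_s,u)+d(u,v)-d(v_s,v),$$
$$e^-(u,v)=d(u,v)+d(v,v_t)-d(u,v_t).$$
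Both functions are nonnegative and satisfy the triangle inequality. Joining $v_s,u_1,\dots,u_q,v_t$ by shortest paths gives budget score
$$\Delta-\mathrm{sl}(u_q)+\sum_{i<q}e^+(u_i,u_{i+1})=\Delta-\mathrm{sl}(u_1)+\sum_{i<q}e^-(u_i,u_{i+1}).\tag{1}$$

For each slack value $\sigma$ and each $e\in\{e^+,e^-\}$, create a separate component. Its elements are the pairs $(v,i)$ with $\mathrm{sl}(v)\ge\sigma$ and $0\le i<n$. Set $(u,i)\prec(v,j)$ if $i<j$ and $e(u,v)\le(j-i)\sigma/n$. Finally, add $\bot$ and $\top$, representing $v_s$ and $v_t$. A chain in a component has total $e$-length at most $\sigma$, so (1) proves (a).

For (b), list at most $c$ distinct nodes of value $\mathrm{OPT}$ in the order in which a feasible path visits them. Split the list at a node of minimum slack $\sigma$, keeping this node in both parts. By (1), the first part has $e^+$-length at most $\sigma$, and the second has $e^-$-length at most $\sigma$.

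In each part, start a counter at $0$ and advance it by $\max\{1,\lceil n\,e(u,v)/\sigma\rceil\}$ between consecutive nodes $u,v$. If $\sigma=0$, advance it by $1$. The counter stays below $2n$. The nodes with counter below $n$ form a chain, and so do the others after $n$ is subtracted. Four chains therefore cover the list, and subadditivity proves (b). ■

### B. Labels and Plans

Fix positive integers $m$ and $D$ and a power of two $B\ge2$. Set
$$H=B^D,\qquad k_i=\max\{1,B^{D-i}\},\qquad M=N^{16(m+1)},\qquad Z=M^2H^6.$$
For $p\preceq q$, let $I(p,q)=\{x:p\preceq x\preceq q\}$. Draw one uniformly random ordering of $X$, unrelated to $\preceq$.

**Definition 3. Rank.** *For $x\in I(p,q)$, the rank $\mathrm{rk}_{p,q}(x)$ is $1$ if $x\in\{p,q\}$. Otherwise it is the place of $x$ in the random ordering restricted to $I(p,q)$.*

**Definition 4. Label Tree.** *The label tree has depth $D$. Its root has interval $(\bot,\top)$ and weight $1$. The children of each label of depth less than $D$ are divided among $B$ slots. Every slot contains one blank child, which has no interval and has its parent's weight. If the parent has interval $(p,q)$ and weight $\omega$, every slot also contains one child for each pair $p\preceq p'\preceq q'\preceq q$ with*
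$$\omega\cdot\mathrm{rk}_{p,q}(p')\cdot\mathrm{rk}_{p,q}(q')\le M.$$
*This child has interval $(p',q')$, and the displayed product is its weight.*

Labels at different places in the tree are distinct, even if their intervals agree.

**Definition 5. Family and Plan.** *A family of a label consists of one child from each slot, such that $q\preceq p'$ whenever an interval $(p,q)$ occurs in an earlier slot than an interval $(p',q')$. A plan is obtained by choosing a family of the root, then a family of each chosen child, and so on down to the leaves.*

The slots on the way to a leaf determine its *position* in $\{1,\dots,H\}$, from left to right. A plan $\Pi$ has exactly one leaf at each position. A leaf with interval $(p,q)$ names the element $p$, and a blank leaf names nothing. Let $\Pi[J]$ be the set of elements named at the positions in $J$, and let $f(\Pi)$ be the value of all the named elements. These elements form a chain, so every plan yields a feasible path of score at least $f(\Pi)$.

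**Lemma 2.** *There are at most $Z$ labels at each depth.*

**Proof.** In any interval, $\sum_x\mathrm{rk}(x)^{-2}\le2+\pi^2/6<4$. Hence the sum of $\omega^{-2}$ over the labels grows by a factor of at most $B(4^2+1)=17B$ from one depth to the next. Every label contributes at least $M^{-2}$. The number of labels at any depth is thus at most $M^2(17B)^D\le Z$. ■

The weight limit makes the tree small. The next lemma shows that the tree still represents much of any given chain. We give up a few elements at the ends of each piece of the chain, which lets us choose endpoints of low rank.

**Lemma 3.** *Suppose $H\ge16c$ and $B^m\ge32D$. Fix a chain with at most $c$ elements and value at least $W>0$. There are a plan $\Pi^*$ and a set $G$ of positions, depending on the random ordering and an auxiliary random shift, such that $\mathbb E|G|\ge H/4$ and*
$$f(\Pi^*[J])\ge|J|\,W/H\qquad\text{for all }J\subseteq G.\tag{2}$$

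**Proof.** *Step 1: equal credits.* Write the chain as $x_1\prec x_2\prec\cdots$, and repeat $x_i$ exactly $\lfloor(H/W)f(x_i\mid\{x_1,\dots,x_{i-1}\})\rfloor$ times. This gives at least $H-c$ terms. Put $h=H/2$, and call the first $h-1$ terms $o_1,\dots,o_{h-1}$. By submodularity,
$$f(\{o_j:j\in J\})\ge|J|\,W/H\qquad\text{for all }J\subseteq[1,h-1].\tag{3}$$
Set $o_j=\bot$ for $j\le0$ and $o_j=\top$ for $j\ge h$. For an integer range $\beta=[j,j']$, write $I(\beta)=I(o_j,o_{j'})$ and $v(\beta)=\log|I(\beta)|$.

*Step 2: blocks and endpoints.* Choose $\theta$ uniformly from $\{1,\dots,h\}$, independently of the ordering. The root block is $[1-\theta,H-\theta]$, and we identify its indices with the $H$ positions. It contains both $0$ and $h$. Divide it recursively into $B$ equal parts, so that blocks of depth $i$ have length $k_i$.

For a block $\beta$ of depth $i\ge1$, its *head* $\beta^-$ and *tail* $\beta^+$ consist of its first and last $k_{i+m}$ indices. They are themselves blocks. An index is *lost* if it lies in a head or tail of length greater than one. At most $2DB^{-m}H\le H/16$ indices are lost. A block is *live* if it contains an index that is not lost.

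Give the root block the endpoints $p=\bot$ and $q=\top$. A first child inherits $p$ from its parent. For any other child $\beta$, let $p(\beta)$ be the earliest element of $I(\beta^-)$ in the random ordering. Symmetrically, a last child inherits $q$, and any other child takes the earliest element of $I(\beta^+)$.

We claim that if $\beta=[j,j']$ and $l\in\beta$ is not lost, then
$$o_j\preceq p(\beta)\preceq o_l\preceq q(\beta)\preceq o_{j'}.\tag{4}$$
We also claim that every live child $\beta'$ of $\beta$ satisfies
$$p(\beta)\preceq p(\beta'),\qquad q(\beta')\preceq q(\beta).\tag{5}$$

By symmetry, it suffices to treat $p$. Let $\gamma$ be the largest block starting at $j$. If $\gamma$ is the root or its head has length one, then $p(\beta)=o_j$. Otherwise $p(\beta)\in I(\gamma^-)$, and $l$ lies after $\gamma^-$ because all indices of $\gamma^-$ are lost. This proves (4).

In (5), a first child gives equality. For a later live child $\beta'$, the case $p(\beta)=o_j$ follows from (4) for $\beta'$. In the remaining case, $\gamma^-$ is a block that starts at $j$ and does not contain the live block $\beta$. It therefore lies within the first child of $\beta$, before $\beta'$. Again (4) for $\beta'$ gives (5).

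*Step 3: the plan.* Assign labels to blocks from the top down. A block $\beta$ receives the label with interval $(p(\beta),q(\beta))$ if it is live, its parent's label is not blank, and the resulting weight is at most $M$. Otherwise it receives the blank label in its slot. By (4) and (5), these labels exist and form a plan $\Pi^*$.

*Step 4: the weights.* For a non-root block $\beta$ with parent $\hat\beta$, consider the earliest elements of $I(\beta^-)$ and $I(\beta^+)$. Let $\kappa(\beta)$ be the sum of the logarithms of their places in the ordering restricted to $I(\hat\beta)$. For nonempty $A\subseteq I$, the earliest element of $A$ has expected place $(|I|+1)/(|A|+1)\le|I|/|A|$ in $I$. Jensen's inequality gives
$$\mathbb E[\kappa(\beta)\mid\theta]\le2v(\hat\beta)-v(\beta^-)-v(\beta^+).\tag{6}$$

Let $\mathrm{cost}(j)$ be the sum of $\kappa(\beta)$ over the non-root blocks containing $j$. Inherited endpoints have rank one, and by (4) the interval of a live block $\hat\beta$ is contained in $I(\hat\beta)$. Thus, if $j$ is not lost, the weights along its blocks are at most $2^{\mathrm{cost}(j)}$. If also $\mathrm{cost}(j)\le\log M$, its leaf is not blank, and by (4) it names $o_j$.

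To bound the costs, put $A_0=H\log N$ and, for $i\ge1$,
$$A_i=\sum_{j\in\mathbb Z}v([j,j+k_i-1]).$$
For $1\le i\le D$, extend the blocks of depth $i$ periodically to all of $\mathbb Z$. The added blocks and their subranges have $v=0$. Since $k_i$ divides $h$, each range of length $k_i$ is a block with probability $1/k_i$. Summing over the blocks of depth $i$, we obtain
$$\mathbb E\sum_\beta k_iv(\beta)=A_i,\qquad \mathbb E\sum_\beta k_iv(\beta^\pm)=A_{i+m},\qquad \mathbb E\sum_\beta k_iv(\hat\beta)=A_{i-1}.$$
The first identity gives $0\le A_i\le H\log N$, and $A_i=0$ for $i\ge D$. Now (6) telescopes:
$$\mathbb E\sum_j\mathrm{cost}(j)\le2\sum_{i=1}^D(A_{i-1}-A_{i+m})\le2(m+1)H\log N=\frac H8\log M.$$
Costs are nonnegative, so in expectation at most $H/8$ indices have cost above $\log M$.

Let $G$ consist of the indices in $[1,h-1]$ that are not lost and have cost at most $\log M$. Then $\mathbb E|G|\ge H/2-1-H/16-H/8\ge H/4$, and (3) gives (2). ■

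## V. A One-Round Label Test

We want to know whether a leaf adds value to the prefix before it. Testing against the entire prefix is too severe, because a short piece of very high value could make many useful leaves fail. We therefore keep such a piece only with a reduced probability. Fix a threshold $\tau>0$.

**Definition 6. Label Test.** *To test position $j$ of a plan $\Pi$, split $[1,j-1]$ into consecutive ranges whose lengths are the powers of two in the binary expansion of $j-1$, largest first. Start with $C=\emptyset$. For each range $J$ in order, add all of $\Pi[J]$ to $C$ with probability*
$$\min\Big\{1,\frac{\tau|J|}{f(\Pi[J]\mid C)}\Big\},$$
*taken to be $1$ if the denominator is zero. The position passes if $f(\Pi[\{j\}]\mid C)\ge\tau$ at the end.*

There are at most $\log H$ ranges. We can therefore query all unions of their sets, with and without $\Pi[\{j\}]$, in advance. **A test thus takes one round** and at most $2H$ queries. Note also that processing a range $J$ increases $f(C)$ by at most $\tau|J|$ in expectation.

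The first lemma says that passed tests certify value.

**Lemma 4.** *For every plan $\Pi$, we have $\tau\sum_j\Pr[j\text{ passes}]\le f(\Pi)$.*

**Proof.** Consider a range $J$ obtained by repeatedly halving $[1,H]$. Let $\Gamma(J,C)$ be $\tau$ times the expected number of positions of $J$ that pass when each test starts from $C$ and processes only its ranges inside $J$. Clearly $\Gamma(J,C)\le\tau|J|$. We show by induction that $\Gamma(J,C)\le f(\Pi[J]\mid C)$. This is immediate for a single position.

Let $J'$ and $J''$ be the left and right halves of $J$. Every test in $J''$ first processes $J'$, adding it with some probability $\phi$. By induction,
$$\Gamma(J',C)\le\min\{\tau|J'|,f(\Pi[J']\mid C)\}=\phi f(\Pi[J']\mid C).$$
Consequently,
$$\begin{aligned}\Gamma(J,C)&=\Gamma(J',C)+\phi\,\Gamma(J'',C\cup\Pi[J'])+(1-\phi)\Gamma(J'',C)\\&\le\phi f(\Pi[J]\mid C)+(1-\phi)f(\Pi[J'']\mid C)\\&\le f(\Pi[J]\mid C).\end{aligned}$$
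Take $J=[1,H]$ and $C=\emptyset$. ■

**Definition 7. Policy.** *A policy $\mu$ gives each non-leaf label $a$ a distribution $\mu_a$ with full support on its families. Independent choices from these distributions generate a random plan. For a leaf $\ell$, let $x_\ell$ be the probability that the plan contains $\ell$. Let $\pi_\ell$ be the probability that its position passes the test, conditioned on the plan containing $\ell$.*

Every child belongs to some family, since the other slots can be blank. Hence $x_\ell>0$. Also $\sum_\ell x_\ell=H$, and Lemma 4 gives
$$\mathbb E_{\Pi\sim\mu}f(\Pi)\ge\tau\sum_\ell x_\ell\pi_\ell.\tag{7}$$

The second lemma says that the leaves of a valuable plan tend to pass under every policy, however unlikely the policy is to generate that plan.

**Lemma 5.** *Suppose $\Pi^*$ and $G$ satisfy (2), and let $\tau=W/(8BDH)$. Then every policy satisfies*
$$\sum_{\ell\in\Pi^*}\pi_\ell\ge|G|-H/16.$$

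**Proof.** Let $a_0,\dots,a_D=\ell$ be the labels from the root to a leaf, and let $s_i$ be the slot of $a_i$. The positions before $\ell$ split into $D$ pieces. Piece $i$ lies under the first $s_i-1$ slots of $a_{i-1}$ and has length $(s_i-1)k_i$.

Conditioned on $\ell$ being in the plan, these pieces are independent. To generate piece $i$, draw a family from $\mu_{a_{i-1}}$ conditioned on containing $a_i$, and expand its earlier children according to $\mu$. This distribution depends only on $a_i$. Since $B$ is a power of two, each range of the test lies in one piece, and the division of piece $i$ into ranges also depends only on $a_i$.

We can therefore couple the tests of all leaves of $\Pi^*$. Set $C_{\mathrm{root}}=\emptyset$. For each other label $a$ of $\Pi^*$, with parent $\hat a$, generate its piece independently. Process the ranges of this piece starting from $C_{\hat a}$, and call the result $C_a$. For each leaf $\ell$, the set $C_\ell$ has exactly the distribution of the final set in its conditional test.

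Let $U=\bigcup_aC_a$. Adding the sets in order of depth and using submodularity gives $f(U)\le\sum_af(C_a\mid C_{\hat a})$. A label of depth $i$ in slot $s$ contributes at most $\tau(s-1)k_i$ in expectation. Thus
$$\mathbb Ef(U)\le\tau HD(B-1)/2.$$

Let $J\subseteq G$ be the positions that fail in the coupled tests. Each of their elements has marginal value less than $\tau$ with respect to $U$. By (2),
$$8BD\tau|J|\le f(\Pi^*[J])\le f(U)+\tau|J|.$$
Hence $\mathbb E|J|\le HD(B-1)/(2(8BD-1))\le H/16$. ■

## VI. Reweighting the Labels

We next turn scores $w_\ell$ on the leaves into a policy, without querying $f$. For a distribution $\nu$ on families, let $\nu(b)$ be the probability that the family contains the child $b$. Algorithm 1 uses $S=\lceil2DB\ln Z\rceil$ iterations at each label.

**Algorithm 1: Reweight**

**Input:** The label tree and leaf scores $w$
**Output:** A policy $\mu$ and a number $\Phi$

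1. Set $\Phi_\ell\leftarrow w_\ell$ for every leaf $\ell$.
2. **for** $i=D-1,\dots,0$, and all labels $a$ of depth $i$ in parallel **do**
3. $\quad$ Let $\nu_1$ be uniform on the families of $a$.
4. $\quad$ **for** $s=1,\dots,S$ **do**
5. $\qquad$ Let $u_s(F)=\frac1B\sum_{b\in F}(\Phi_b-\ln\nu_s(b))$.
6. $\qquad$ Let $z_s=\sum_F\nu_s(F)e^{u_s(F)}$ and $\nu_{s+1}(F)=\nu_s(F)e^{u_s(F)}/z_s$.
7. $\quad$ Set $\mu_a\leftarrow\frac1S\sum_{s=1}^S\nu_s$ and $\Phi_a\leftarrow\frac1S\sum_{s=1}^S\ln z_s$.
8. **return** $\mu$ and $\Phi=\Phi_{\mathrm{root}}$.

**Lemma 6.** *Let $x$ be the leaf probabilities of the returned policy.*

*(a) Every plan $\Pi$ satisfies $\frac1H\sum_{\ell\in\Pi}(w_\ell-\ln x_\ell)\le\Phi+1$.*

*(b) Some policy, with leaf probabilities $y$, satisfies $\Phi\le\frac1H\sum_\ell y_\ell(w_\ell-\ln y_\ell)$.*

**Proof.** Fix a non-leaf label $a$. It has at most $Z^B$ families. For each family $F$, line 6 gives
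$$\sum_su_s(F)=\sum_s\ln z_s+\ln\frac{\nu_{S+1}(F)}{\nu_1(F)}\le S\Phi_a+B\ln Z.$$
By convexity of $-\ln$,
$$\frac1B\sum_{b\in F}(\Phi_b-\ln\mu_a(b))\le\Phi_a+\frac1{2D}\le\Phi_a+\frac1D.\tag{8}$$
The probability $x_\ell$ is the product of the values $\mu_a(b)$ from the root to $\ell$. Average (8) over the labels of $\Pi$ at each depth, and sum over the $D$ depths. This proves (a).

For (b), put $\Psi(\nu)=\frac1B\sum_b\nu(b)(\Phi_b-\ln\nu(b))$, and let $\nu^{(j)}$ be the marginal of $\nu$ on slot $j$. Taking logarithms in line 6 and averaging under $\nu_{s+1}$ gives
$$\ln z_s=\Psi(\nu_{s+1})+\frac1B\sum_{j=1}^B\mathrm{KL}\big(\nu_{s+1}^{(j)}\,\big\|\,\nu_s^{(j)}\big)-\mathrm{KL}(\nu_{s+1}\|\nu_s).$$
Passing to a marginal cannot increase relative entropy, so $\ln z_s\le\Psi(\nu_{s+1})$. Hence one of these distributions, say $\nu_a^*$, satisfies $\Phi_a\le\Psi(\nu_a^*)$.

Consider the policy $(\nu_a^*)$, and let $y_a$ be the probability that its plan contains the label $a$. Multiply $\Phi_a\le\Psi(\nu_a^*)$ by $y_a$, and use $y_b=y_a\nu_a^*(b)$ and $\sum_b\nu_a^*(b)=B$. This gives
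$$y_a(\Phi_a-\ln y_a)\le\frac1B\sum_{b\text{ child of }a}y_b(\Phi_b-\ln y_b).$$
Applying this inequality from the root down to the leaves proves (b). ■

**Complexity Analysis.** The families are never listed. Each $\nu_s(F)$ is proportional to $\prod_{b\in F}e^{\psi_s(b)}$, where $\psi_1=0$ and line 6 adds $(\Phi_b-\ln\nu_s(b))/B$ to $\psi_s(b)$.

A dynamic program sums these products over all families. It processes the $B$ slots in order and remembers the right endpoint of the last non-blank child. Each step consists of polynomial-size sums, which can be evaluated in parallel. Forcing a child into its slot gives its marginal, and tracing the program backward samples a family. To sample from $\mu_a$ conditioned on $b$, choose $s$ with probability proportional to $\nu_s(b)$ and force $b$. Reweighting and conditional sampling thus take $(ZN)^{O(1)}$ work and $(BD\log(ZN))^{O(1)}$ depth in arithmetic operations.

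Finite precision suffices. Let $\epsilon=1/(6D)$, compute each increment of $\psi$ within $\epsilon/B$, and regard $\nu_s$ as the exact distribution defined by the stored numbers. This changes each $u_s(F)$ by at most $\epsilon$. Store as $\Phi_a$ a number that lies between $\epsilon$ and $2\epsilon$ below $\frac1S\sum_s\ln z_s$. Then $\Phi_a\le\Psi(\nu_a^*)$ still holds. The error in (8) becomes at most $1/(2D)+3\epsilon=1/D$, so Lemma 6 is unchanged.

The numbers also stay small. Each level increases $\max|\Phi_b|$ by at most $\ln Z+1$, and each iteration lowers $\ln\nu_s(F)$ by at most $2\max|\Phi_b|+\ln Z+1$. All stored logarithms are therefore polynomially bounded in $B$, $D$, $\log Z$ and $\max_\ell|w_\ell|$.

## VII. The Parallel Algorithm PLR

PLR has two parameters. The integer $m$ trades work for accuracy, and $K$ trades accuracy for rounds. In each round, every leaf takes one test, and its score increases if it passes. Algorithm 2 gives the details.

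**Algorithm 2: PLR**

**Input:** $\mathcal G$, a query $\langle v_s,v_t,\Delta\rangle$, and parameters $m$, $K$
**Output:** A feasible path

1. Build $X$. Query its singletons, and let $f_{\max}$ be their largest value.
2. **for** all powers of two $\hat c\le2n$ and all $W\in\{2^if_{\max}/4:0\le i\le\log n\}$ in parallel **do**
3. $\quad$ Let $B$ be the least power of two with $B^m\ge32\log(16\hat c)$, and let $D$ be the least integer with $B^D\ge16\hat c$.
4. $\quad$ Build the label tree, and set all leaf scores $w_\ell$ to $0$.
5. $\quad$ Set $\tau=W/(8BDH)$, $\eta=16+\lfloor\ln K\rfloor$ and $T=\lceil16(\ln Z+1)/\eta\rceil$.
6. $\quad$ **for** $t=1,\dots,T$ **do**
7. $\qquad$ Compute the policy $\mu$ by Reweight$(w)$, and draw a plan $\Pi_t$ from it.
8. $\qquad$ For each leaf $\ell$, draw a plan from $\mu$ conditioned on containing $\ell$.
9. $\qquad$ In one round, query $f(\Pi_t)$ and test every leaf in its own plan.
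10. $\qquad$ Add $\eta$ to the score of each leaf that passed.
11. **return** a feasible path through the elements of the best plan $\Pi_t$ found.

**Theorem 2.** *Let $m\ge1$ be an integer and $2\le K\le n$. For CPS-SM with a monotone submodular function, PLR has ratio $O(K\log^{1+1/m}c)$ and uses $O(m\log n/\log K)$ rounds. Its work is $n^{O(m)}$ and its depth is $(m\log n)^{O(1)}$. All hidden constants are absolute.*

**Proof.** Since $f_{\max}\le\mathrm{OPT}\le nf_{\max}$, some choice in line 2 has $c\le\hat c<2c$ and $\mathrm{OPT}/8<W\le\mathrm{OPT}/4$. Consider this choice. We have $D\le\log(16\hat c)$, so $B^m\ge32D$, and also $H\ge16c$. Lemmas 1 and 3 provide $\Pi^*$ and $G$.

Let $w^t$ be the scores at the start of iteration $t$, and let $x^t$ and $\Phi^t$ be the corresponding results of Algorithm 1. We define these for $t=T+1$ as well. Let $\chi_\ell^t\in\{0,1\}$ indicate that $\ell$ passes in iteration $t$, and put
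$$\xi_t=\frac1H\sum_\ell x_\ell^t\chi_\ell^t.$$

We first bound the growth of $\Phi^t$. Take $y$ from Lemma 6(b) for $w^{t+1}=w^t+\eta\chi^t$. Then
$$\Phi^{t+1}\le\frac1H\sum_\ell y_\ell(w_\ell^t-\ln x_\ell^t)+\frac1H\sum_\ell y_\ell\ln\frac{x_\ell^te^{\eta\chi_\ell^t}}{y_\ell}.$$
The first term is an average over plans, so it is at most $\Phi^t+1$ by Lemma 6(a). Since $\sum_\ell y_\ell=H$, Jensen's inequality bounds the second term by
$$\ln\Big(\frac1H\sum_\ell x_\ell^te^{\eta\chi_\ell^t}\Big)\le\ln(1+e^\eta\xi_t)\le e^\eta\xi_t.$$

Lemma 6(b) and Jensen's inequality also give $\Phi^1\le\ln Z$. Now apply Lemma 6(a) to $\Pi^*$ and $w^{T+1}$, using $x_\ell^{T+1}\le1$. In every execution,
$$\frac\eta H\sum_{t=1}^T\sum_{\ell\in\Pi^*}\chi_\ell^t\le\Phi^{T+1}+1\le\ln Z+1+T+e^\eta\sum_{t=1}^T\xi_t.\tag{9}$$

Conditioned on the ordering, the shift and all earlier iterations, $\chi_\ell^t$ has mean $\pi_\ell$ under the current policy. Lemma 5 and $\mathbb E|G|\ge H/4$ show that the left side of (9) has expectation at least $3\eta T/16$. Both $\ln Z+1$ and $T$ are at most $\eta T/16$. Hence
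$$e^\eta\sum_t\mathbb E\xi_t\ge\eta T/16\ge T.$$
By (7), $\mathbb Ef(\Pi_t)\ge\tau H\,\mathbb E\xi_t$. Therefore
$$\mathbb E\max_tf(\Pi_t)\ge\tau He^{-\eta}\ge\frac{\mathrm{OPT}}{64e^{16}KBD}.$$
As $B=O(\log^{1/m}c)$ and $D=O(\log c)$, this is the claimed ratio. The returned path is feasible by Lemma 1(a).

For every choice in line 2, $H=O(n\log n)$ and $Z=n^{O(m)}$. The choices run concurrently, each in $1+T=O(m\log n/\log K)$ rounds. Each iteration makes at most $2HZ+1$ queries. The scores are at most $\eta T=O(m\log n)$, so the analysis in Section VI gives the bounds on work and depth.

Finally, sampling with finitely many random bits can be done with total variation error at most $n^{-3}$ over the whole execution. This changes the expected score by at most $\mathrm{OPT}/n^3$, which does not affect the asymptotic ratio. ■

**Corollary 1.** *For CPS-SM with a monotone submodular function and every fixed $\delta>0$:*

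*(a) Polynomial work and polylogarithmic depth suffice for ratio $O(\log^{1+\delta}n)$ in $O(\log n/\log\log n)$ rounds, and for ratio $O(\log^{1+\delta}c)$ in $O(\log n)$ rounds.*

*(b) Any polylogarithmic ratio with polynomially many queries requires $\Omega(\log n/\log\log n)$ rounds.*

*(c) For $1\le r\le\log n$, the best ratio with polynomially many queries in $r$ rounds is $n^{\Theta(1/r)}$, up to polylogarithmic factors.*

**Proof.** For (a), take $m=\lceil2/\delta\rceil$, with $K=\log^{\delta/2}n$ (for large $n$) or $K=2$. Part (b) and the lower bound in (c) follow from Theorem 1.

For the upper bound in (c), take $m=1$, and let $C\log n/\log K$ bound the number of rounds. If $r\ge C$, use $K=\max\{2,n^{C/r}\}$. If $r<C$, return a feasible path through the best single node, which has ratio $n=n^{O(1/r)}$. ■

The standard greedy covering argument, used in the same way in [2], [5], gives a further application.

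**Corollary 2.** *Given a root and $g\ge2$ groups of nodes, consider finding a shortest closed walk through the root that meets every group in a directed graph, or a cheapest such tree in an undirected graph. For every fixed $\delta>0$, on feasible instances, an $O(\log^{2+\delta}g)$-approximate solution can be found with probability at least $1/2$, with polynomial work and polylogarithmic depth.*

**Proof.** Try the budgets $\Delta=0,1,2,4,\dots$ in parallel, up to $2n^2$ times the largest edge value. One of them lies between the optimal walk length and twice that length.

For this budget, call PLR with $v_s=v_t$ equal to the root and with $f$ counting the groups not yet met. One node per group attains the optimum, so $c\le g$. Each call meets an expected fraction at least $1/\rho$ of the remaining groups, where $\rho=O(\log^{1+\delta}g)$. After $\lceil\rho\ln(2g)\rceil$ calls, the expected number of remaining groups is at most $1/2$. Concatenate the walks, and return the shortest successful result over all budgets.

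For trees, doubling an optimal tree gives a closed walk, and we return a spanning tree of the computed walk. ■

For trees, the exponent $2$ cannot be lowered even sequentially, unless NP has quasi-polynomial Las Vegas algorithms [18].

## VIII. Conclusion

For monotone submodular scores and polynomially many queries, $\Theta(\log n/\log\log n)$ rounds are necessary and sufficient to approximate CPS-SM within a polylogarithmic factor. In this sense, a hard travel budget in an arbitrary directed graph requires no more rounds than a cardinality constraint.

With polynomial work, our ratio remains a factor $\log^\delta$ above the best sequential ratio [5]. Taking $m=\lceil\log\log n\rceil$ and $K=2$ in Theorem 2 gives ratio $O(\log c)$ in $O(\log n\log\log n)$ rounds, but with work $n^{O(\log\log n)}$. Whether ratio $O(\log c)$ is possible with polynomial work and polylogarithmic depth remains open.
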